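# Tight Convergence Rates for Cyclic Exponentiated Gradient Algorithms in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear and max-margin structured predictors can be trained by applying exponentiated gradient (EG) updates to a convex dual. Globerson, Koo, Carreras and Collins (2007) proved a $1/T$ rate for batch updates. They asked whether their online algorithm, which visits the examples in cyclic order, has such a rate too. We show that it does, for both models, with no change to the algorithm or its learning rates. For max-margin models the bound is tight up to an absolute constant. We also give a better tight bound for averaged iterates, and show that on any fixed training set the error is $O(1/T^2)$. For log-linear models we prove geometric convergence with an exponent of optimal order.

## 1. Introduction

Conditional random fields (Lafferty et al., 2001) and max-margin Markov networks (Taskar et al., 2003) predict sequences, trees and other objects from a very large label set $\mathcal Y$. Training either model on $n$ examples is dual to minimizing a convex function $Q$ of $n$ distributions over $\mathcal Y$. EG updates (Kivinen & Warmuth, 1997) suit this problem because they preserve a compact representation of those distributions.

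Globerson et al. (2007) studied a batch EG algorithm and an online one that cycles through the examples. For the first they bounded the error after $T$ passes by $D_0/(\eta T)$. Here $\eta$ is the learning rate and $D_0$ is the KL divergence from the optimum to the starting point. For the second they proved convergence in the limit, and left a $1/T$ rate as an open problem. Collins et al. (2008) obtained online rates after replacing the cyclic order by independent sampling. We know of no rate for the cyclic algorithm itself.

This paper settles the problem. Let $a$ bound the entries of the matrix in the quadratic part of $Q$. For both models, we prove that the error of the cyclic algorithm after $T$ passes is at most

$$\frac{4D_0}{\eta T}+\frac{32\,\eta n^3a^2}{T}.$$

Table 1 places this bound and its refinements beside the earlier ones.

| EG algorithm | Max-margin: error after $T$ passes | Log-linear: passes per halving of the error bound |
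|---|---|---|
| Batch (Collins et al., 2008) | $O(n^2aH/T)$ | $O(1+na)$ |
| Random sampling (Collins et al., 2008) | $O((naH+\delta_0)/T)$ | $O(1+a)$ |
| Cyclic (Globerson et al., 2007) | not analyzed | convergence only |
| Cyclic, last iterate (this paper) | $\Theta\big(\frac{nH}{\eta T}+\frac{\eta n^3a^2}{T}\big)$ | $\Theta\big(\frac1\eta+\eta n^2a^2\big)$ |
| Cyclic, averaged (this paper) | $\Theta\big(\frac{nH}{\eta T}+\frac{n^2a}{T}\big)$ | not analyzed |

*Table 1.* Worst-case bounds, with $H=\log|\mathcal Y|$ and initial error $\delta_0$. The middle column assumes a uniform start. Sec. 7 gives the parameter ranges of the lower bounds.

The difficulty is that each example sees a gradient in which only some of the other examples have been updated. Charging this discrepancy pass by pass does not keep the divergence to the optimum bounded. However, the order is fixed and the examples interact through a quadratic term, so the discrepancies telescope in the logarithms of the dual variables. This bounds the *time average* of the divergence, which is enough for a $1/T$ rate.

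Our results concern the cyclic algorithm as it was proposed. With averaging, it improves on the batch max-margin guarantee by a factor of order $\min\{n,H\}$. It does not overtake randomized or accelerated methods, and the lower bounds show that its own worst-case rates cannot be improved by a better analysis.

## 2. Primal and Dual Problems

Let $(x_i,y_i)$, $i=1,\dots,n$, be a training set, $\boldsymbol\phi$ a feature map, and $C>0$ a regularization constant. Put $\boldsymbol\psi_{i,y}=\boldsymbol\phi(x_i,y_i)-\boldsymbol\phi(x_i,y)$. The primal objectives are

$$P_{LL}(\mathbf w)=\sum_i\log\sum_y e^{-\mathbf w\cdot\boldsymbol\psi_{i,y}}+\frac C2\|\mathbf w\|_2^2,$$

$$P_{MM}(\mathbf w)=\sum_i\max_y\big(-b_{i,y}-\mathbf w\cdot\boldsymbol\psi_{i,y}\big)+\frac C2\|\mathbf w\|_2^2,$$

where $-b_{i,y}\ge0$ is the loss of label $y$ on example $i$, and $b_{i,y_i}=0$.

Let $\Delta^n$ be the set of $n$-tuples $\alpha=(\alpha_1,\dots,\alpha_n)$ of distributions on $\mathcal Y$. We call $\alpha_i$ a *block*. Define $\mathbf w(\alpha)=\sum_{i,y}\alpha_{i,y}\boldsymbol\psi_{i,y}$ and $A_{(i,y),(j,y')}=\frac1C\boldsymbol\psi_{i,y}\cdot\boldsymbol\psi_{j,y'}$. Both duals minimize over $\Delta^n$ a function

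$$Q(\alpha)=\beta\sum_{i,y}\alpha_{i,y}\log\alpha_{i,y}+q(\alpha),\qquad q(\alpha)=b\cdot\alpha+\tfrac12\,\alpha\cdot A\alpha .$$

The log-linear dual D-LL has $\beta=1$ and $b=0$. The max-margin dual D-MM has $\beta=0$.

Write $\alpha^*$ for any minimizer and $Q^*$ for the minimum. By duality, the primal minimum is $-Q^*$ and is attained at $\mathbf w(\alpha^*)/C$ (Collins et al., 2008). For D-LL, the minimizer is unique and strictly positive. Throughout, $a>0$ is an upper bound on $|A|_\infty$, the largest magnitude of an entry of $A$.

## 3. The Cyclic Exponentiated Gradient Algorithm

Figure 1 shows the online algorithm of Globerson et al. (2007), with $\alpha^t$ denoting the point reached after $t$ passes.

> **Input:** a strictly positive $\alpha^0\in\Delta^n$ and a learning rate $\eta$.
>
> For $t=1,\dots,T$, and within each pass for $i=1,\dots,n$:
>
> - Let $g_y$ be $\partial Q/\partial\alpha_{i,y}$ at $(\alpha^t_1,\dots,\alpha^t_{i-1},\alpha^{t-1}_i,\dots,\alpha^{t-1}_n)$.
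> - Set $\alpha^t_{i,y}\propto\alpha^{t-1}_{i,y}\,e^{-\eta g_y}$.

*Figure 1.* Cyclic EG.

We assume their condition on the learning rate, and introduce two abbreviations:

$$0<\eta\le\frac1{\beta+a},\qquad K=\eta na,\qquad\gamma=1-\beta\eta. \tag{1}$$

A whole pass can be written as one equation. Let $U$ be the matrix that keeps the blocks $A_{i,j}$ of $A$ with $j\ge i$ and is zero elsewhere. Let $d^t=\alpha^t-\alpha^{t-1}$. The gradient of $q$ seen by example $i$ in pass $t$ is block $i$ of $\nabla q(\alpha^t)-Ud^t$.

Write $v\equiv v'$ when $v-v'$ is constant within each block. Two such vectors have the same inner product with any difference of points of $\Delta^n$. Then

$$\log\alpha^t\equiv\gamma\log\alpha^{t-1}-\eta\nabla q(\alpha^t)+\eta Ud^t. \tag{2}$$

## 4. Convergence Results

### 4.1. Divergence Measures

Let $D[\alpha\|\alpha']=\sum_{i,y}\alpha_{i,y}\log(\alpha_{i,y}/\alpha'_{i,y})$. We use the norm $\|v\|^2=\sum_i\|v_i\|_1^2$ and the seminorm $|v|_A^2=v\cdot Av$. On $\Delta^n$ we have

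$$D[\alpha\|\alpha']\ge\tfrac12\|\alpha-\alpha'\|^2,\qquad\|\alpha-\alpha'\|\le2\sqrt n, \tag{3}$$

the first by Pinsker's inequality in each block. For positive $\alpha,\alpha'$ and any $u\in\Delta^n$, expanding the definition gives

$$(\log\alpha'-\log\alpha)\cdot(\alpha-u)=D[u\|\alpha']-D[u\|\alpha]-D[\alpha\|\alpha']. \tag{4}$$

We need two facts about $U$:

$$\eta\,|v\cdot Uv'|\le K\|v\|\,\|v'\|,\qquad\eta\,v\cdot Uv\le\tfrac\eta2|v|_A^2+\tfrac12\|v\|^2. \tag{5}$$

The first follows from $|v\cdot Uv'|\le a(\sum_i\|v_i\|_1)(\sum_j\|v'_j\|_1)$ and Cauchy–Schwarz. The second follows from $2v\cdot Uv=|v|_A^2+\sum_iv_i\cdot A_{i,i}v_i$ and $\eta a\le1$.

Finally, set

$$\delta_t=Q(\alpha^t)-Q^*,\qquad D_t=D[\alpha^*\|\alpha^t],\qquad z^t=\alpha^t-\alpha^*.$$

### 4.2. A $1/T$ Rate for the Cyclic Algorithm

We first record what one pass achieves. Inequality (6) below is the descent property of Globerson et al. (2007). Inequality (7) is the usual mirror descent estimate with an extra error term.

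**Lemma 1** *For all $t\ge1$ and $u\in\Delta^n$,*

$$\|d^t\|^2\le2\eta(\delta_{t-1}-\delta_t), \tag{6}$$

$$\eta\Big(Q(\alpha^t)-Q(u)+\tfrac12|\alpha^t-u|_A^2\Big)\le\gamma D[u\|\alpha^{t-1}]-D[u\|\alpha^t]+K\|d^t\|\,\|\alpha^t-u\|. \tag{7}$$

**Proof:** Suppose one block moves from $p$ to $p'$ with gradient $g$. The update gives $\eta\,g\cdot(p-p')=D[p\|p']+D[p'\|p]$. By Pinsker's inequality, the change in $Q$ exceeds $g\cdot(p'-p)$ by at most $(\beta+a)D[p'\|p]$. So $Q$ falls by at least $D[p\|p']/\eta$. Summing over the blocks and using (3) gives (6).

For (7), rearrange (2) as

$$\eta\nabla Q(\alpha^t)\equiv\gamma(\log\alpha^{t-1}-\log\alpha^t)+\eta Ud^t$$

and take the inner product with $\alpha^t-u$. The left side becomes

$$\eta\Big(Q(\alpha^t)-Q(u)+\beta D[u\|\alpha^t]+\tfrac12|\alpha^t-u|_A^2\Big).$$

Apply (4) and (5) to the right side, and use $\gamma+\beta\eta=1$. □

The error term in (7) leaves room for $D_t$ to grow. The next lemma is the main step of the analysis. It sums (2) over time *before* taking an inner product.

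**Lemma 2** *For all $T\ge1$, $\ \sum_{t=1}^TD_t\le T(2D_0+8K^2n)$.*

**Proof:** Define

$$c_t=\eta\sum_{s=1}^t\gamma^{t-s},\qquad Z^t=\sum_{s=1}^t\gamma^{t-s}z^s,\qquad\xi^t=\sum_{s=1}^t\gamma^{t-s}d^s,$$

with $Z^0=0$. Note that $\beta c_t=1-\gamma^t$. Unrolling (2) and writing $\nabla q(\alpha^s)=\nabla q(\alpha^*)+Az^s$ gives

$$\gamma^t(\log\alpha^t-\log\alpha^0)+c_t\big(\beta\log\alpha^t+\nabla q(\alpha^*)\big)+\eta AZ^t\equiv\eta U\xi^t .$$

We take the inner product with $z^t$ and bound the four terms in turn.

By (4), the first term is at least $\gamma^t(D_t-D_0)$.

The second is at least $(1-\gamma^t)D_t$. For D-MM this says that $\nabla q(\alpha^*)\cdot z^t\ge0$, which is the optimality condition. For D-LL, optimality gives $\nabla q(\alpha^*)\equiv-\log\alpha^*$, so the term equals $c_t(D_t+D[\alpha^t\|\alpha^*])$.

For the third, $z^t=Z^t-\gamma Z^{t-1}$ with $0<\gamma\le1$. Hence

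$$z^t\cdot AZ^t\ge\tfrac12\big(|Z^t|_A^2-|Z^{t-1}|_A^2\big).$$

For the right side, summation by parts gives

$$\xi^t=\alpha^t-\Big[\gamma^{t-1}\alpha^0+(1-\gamma)\sum_{s=1}^{t-1}\gamma^{t-1-s}\alpha^s\Big].$$

The bracket is a convex combination of points of $\Delta^n$, so $\|\xi^t\|\le2\sqrt n$. By (5) and (3),

$$\eta\,z^t\cdot U\xi^t\le2K\sqrt n\,\|z^t\|\le4K^2n+\tfrac14\|z^t\|^2\le4K^2n+\tfrac12D_t .$$

Together these give

$$\tfrac12D_t+\tfrac\eta2\big(|Z^t|_A^2-|Z^{t-1}|_A^2\big)\le D_0+4K^2n .$$

Summing over $t$ proves the lemma. □

**Theorem 1** *For both D-LL and D-MM, every learning rate satisfying (1), and every $T\ge1$,*

$$Q(\alpha^T)-Q^*\le\frac{4D_0+32K^2n}{\eta T}.$$

**Proof:** Take $u=\alpha^*$ in (7). For the first pass, (3) gives

$$\eta\delta_1\le D_0-\tfrac12\|z^1\|^2+2K\sqrt n\,\|z^1\|\le D_0+2K^2n .$$

For $t\ge2$, multiply (7) by $t$ and use $\|z^t\|\le2\sqrt n$. By (6), the error term is at most

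$$2K\sqrt n\,t\|d^t\|\le\frac{t(t-1)}4\|d^t\|^2+\frac{4t}{t-1}K^2n\le\frac\eta2t(t-1)(\delta_{t-1}-\delta_t)+8K^2n .$$

Therefore

$$\frac\eta2t(t+1)\delta_t-\frac\eta2(t-1)t\,\delta_{t-1}\le t(D_{t-1}-D_t)+8K^2n .$$

Two applications of Lemma 2 give

$$\sum_{t=2}^Tt(D_{t-1}-D_t)\le D_1+\sum_{t=1}^{T-1}D_t\le T(2D_0+8K^2n).$$

Summing over $t=2,\dots,T$ and adding the bound on $\eta\delta_1$, we obtain $\frac\eta2T(T+1)\delta_T\le(T+1)(2D_0+16K^2n)$. □

### 4.3. Geometric Convergence for Log-Linear Models

For D-LL, the entropy term controls $\|z^t\|$, and the rate becomes geometric.

**Theorem 2** *For D-LL, with $\kappa=1+4K^2$,*

$$Q(\alpha^T)-Q^*\le\Big(1-\frac\eta\kappa\Big)^T\Big(\delta_0+\frac{2D_0}\kappa\Big).$$

**Proof:** Here $\delta_t=D[\alpha^t\|\alpha^*]+\frac12|z^t|_A^2\ge\frac12\|z^t\|^2$. With (6), this gives

$$K\|d^t\|\,\|z^t\|\le\frac\eta4\|z^t\|^2+\frac{K^2}\eta\|d^t\|^2\le\frac\eta2\delta_t+2K^2(\delta_{t-1}-\delta_t).$$

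Substituting in (7) with $u=\alpha^*$ yields

$$D_t+\big(2K^2+\tfrac\eta2\big)\delta_t\le(1-\eta)D_{t-1}+2K^2\delta_{t-1}.$$

Add the inequality $\frac{1-\eta}2\delta_t\le\frac{1-\eta}2\delta_{t-1}$. The quantity $V_t=D_t+\frac\kappa2\delta_t$ then satisfies

$$V_t\le(1-\eta)D_{t-1}+\tfrac{\kappa-\eta}2\delta_{t-1}\le(1-\eta/\kappa)V_{t-1}.\qquad\square$$

The gradient of $P_{LL}$ is $C(1+na)$-Lipschitz. The primal error of $\mathbf w(\alpha^T)/C$ is therefore at most $(1+na)\frac12|z^T|_A^2\le(1+na)\delta_T$, and it decays at the same rate.

### 4.4. Averaging for Max-Margin Learning

In this subsection and the next, $\beta=0$. Define the moving average

$$\bar\alpha^{s,\tau}=\frac1\tau\sum_{t=s+1}^{s+\tau}\alpha^t .$$

Since $\nabla Q$ is affine, summing (2) over the window gives

$$\eta\tau\nabla Q(\bar\alpha^{s,\tau})\equiv\log\alpha^s-\log\alpha^{s+\tau}+\eta U(\alpha^{s+\tau}-\alpha^s). \tag{8}$$

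Taking $s=0$ and using (4), we have for every $u\in\Delta^n$

$$\eta t\,\nabla Q(\bar\alpha^{0,t})\cdot(\alpha^t-u)=D[u\|\alpha^0]-D[u\|\alpha^t]-D[\alpha^t\|\alpha^0]+\eta(\alpha^t-u)\cdot U(\alpha^t-\alpha^0). \tag{9}$$

Let $\lambda_t=\nabla Q(\alpha^*)\cdot z^t\ge0$, so that $\delta_t=\lambda_t+\frac12|z^t|_A^2$. Now $Z^t=z^1+\dots+z^t$. Put

$$E=\frac1\eta\min\big\{D_0+4Kn,\ (1+K)^2D_0\big\}.$$

**Lemma 3** *For all $T\ge1$, $\ \sum_{t=1}^Tt\lambda_t+\frac12|Z^T|_A^2\le TE$.*

**Proof:** With $u=\alpha^*$, the left side of (9) equals

$$\eta\Big(t\lambda_t+\tfrac12|Z^t|_A^2-\tfrac12|Z^{t-1}|_A^2+\tfrac12|z^t|_A^2\Big). \tag{10}$$

By (3) and (5), the right side is at most $D_0+4Kn$. For a second bound, write $\alpha^t-\alpha^0=z^t-z^0$. Then (5) and (3) give

$$\begin{aligned}\eta\,z^t\cdot U(z^t-z^0)&\le\tfrac\eta2|z^t|_A^2+\tfrac12\|z^t\|^2+K\|z^0\|\big(\|z^0\|+\|\alpha^t-\alpha^0\|\big)\\&\le\tfrac\eta2|z^t|_A^2+D_t+(2K+K^2)D_0+D[\alpha^t\|\alpha^0].\end{aligned}$$

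So the right side of (9) is also at most $(1+K)^2D_0+\frac\eta2|z^t|_A^2$. The two bounds give $t\lambda_t+\frac12|Z^t|_A^2-\frac12|Z^{t-1}|_A^2\le E$, which we sum over $t$. □

**Theorem 3** *For D-MM:*

*(a) After $T=2\tau$ passes, the mean of the last $\tau$ iterates satisfies*

$$Q(\bar\alpha^{\tau,\tau})-Q^*\le\frac{6E}\tau\le\frac{12D_0}{\eta T}+\frac{48n^2a}T .$$

*(b) If $\alpha^0$ is uniform and $\nu=\frac2{T(T+1)}\sum_{t=1}^T(T+1-t)\alpha^t$, then*

$$P_{MM}\big(\mathbf w(\nu)/C\big)-\min P_{MM}\le\frac{4n\log|\mathcal Y|}{\eta T}+\frac{16n^2a}T .$$

**Proof of (a):** Since $\bar\alpha^{\tau,\tau}-\alpha^*=(Z^{2\tau}-Z^\tau)/\tau$, the error is at most

$$\frac1{\tau^2}\Big(\sum_{t=\tau+1}^{2\tau}t\lambda_t+|Z^{2\tau}|_A^2+|Z^\tau|_A^2\Big)\le\frac{4\tau E+2\tau E}{\tau^2}$$

by Lemma 3. □

Part (b) is proved in App. A. It does not follow from (a), because a dual error of $\delta$ only guarantees a primal error of order $\sqrt\delta$.

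### 4.5. A $1/T^2$ Rate on a Fixed Training Set

The second term in Theorem 1 does not shrink when the algorithm starts near the optimum. For D-MM we can remove this defect. The tool is an extension of the descent property from single iterates to moving averages of any length.

**Lemma 4** *For each $\tau\ge1$, $Q(\bar\alpha^{s,\tau})$ is nonincreasing in $s$.*

**Proof:** Let $v=\alpha^{s+\tau}-\alpha^s$, so that $\bar\alpha^{s-1,\tau}=\bar\alpha^{s,\tau}-v/\tau$. Expanding the quadratic $Q$ and using (8),

$$\eta\tau^2\big(Q(\bar\alpha^{s-1,\tau})-Q(\bar\alpha^{s,\tau})\big)=(\log\alpha^{s+\tau}-\log\alpha^s)\cdot v-\eta\,v\cdot Uv+\tfrac\eta2|v|_A^2 .$$

The first term on the right is a symmetrized KL divergence, so it is at least $\|v\|^2$. By (5), the other two sum to at least $-\frac12\|v\|^2$. □

**Theorem 4** *For D-MM and every $T\ge1$,*

$$Q(\alpha^T)-Q^*\le\frac{96(1+K)^3D_0}{\eta T}.$$

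The proof is in App. B. The theorem holds for every starting point and every minimizer, so it can be applied afresh from any iterate. The next lemma, proved in App. C, supplies a suitable minimizer.

**Lemma 5** *For each instance of D-MM there are $c_1,c_2>0$ with the following property. For every positive $\alpha\in\Delta^n$ with $Q(\alpha)-Q^*\le c_1$, some minimizer $u$ satisfies $D[u\|\alpha]\le c_2\sqrt{Q(\alpha)-Q^*}$.*

**Theorem 5** *For every instance of D-MM, the cyclic algorithm satisfies $Q(\alpha^T)-Q^*=O(1/T^2)$. The constant depends on the instance, on $\eta$ and on $\alpha^0$.*

**Proof:** Since $\delta_t\to0$, Lemma 5 applies to $\alpha^t$ for all large $t$. Theorem 4, started at $\alpha^t$, then gives $\delta_{2t}\le c\sqrt{\delta_t}/t$ for a constant $c$. Thus $m_k=4^k\delta_{2^k}$ satisfies $m_{k+1}\le4c\sqrt{m_k}$ for large $k$, and so it is bounded. Monotonicity of $\delta_t$ covers the remaining values of $T$. □

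The same proof gives $O(1/T^2)$ for batch EG with $\eta\le1/(na)$, using its bound $D_0/(\eta T)$ in place of Theorem 4.

## 5. Structured Prediction with Cyclic EG

When features and losses decompose over parts, each block can be stored as one number per part, and an update costs one computation of marginals (Bartlett et al., 2004; Globerson et al., 2007). Our results apply to that implementation as it stands. From a uniform start $D_0\le n\log|\mathcal Y|$, so Theorems 1, 3 and 4 depend on the size of the label set only through its logarithm.

The averages in Theorem 3 are mixtures and need not factor over parts. They never have to be formed. The map $\alpha\mapsto\mathbf w(\alpha)$ is linear, so it suffices to average the weight vectors at the ends of the passes.

The proofs of the upper bounds use $K$ only through (5). By the Schur test, they remain valid with the smaller value $K=\eta\max_i\sum_j|A_{i,j}|_\infty$. This helps when each example shares features with few others.

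## 6. Related Work

The closest work is that of Globerson et al. (2007) and Collins et al. (2008). The former states its batch bound under condition (1). Applying Pinsker's inequality to all $n$ blocks at once costs a factor of $n$, and the latter paper uses $\eta\le1/(\beta+na)$ for the batch algorithm. Table 1 follows that version. The online condition is unaffected.

Rates for Euclidean cyclic methods were proved by Beck and Tetruashvili (2013), Hong et al. (2017) and Li et al. (2018). For inexact block steps, these analyses need a proximal term with a Lipschitz gradient. The KL divergence has no such bound near the boundary of the simplex, and Euclidean constants for $A$ can be proportional to $|\mathcal Y|$. The proof of Theorem 2 adapts their strategy of paying for stale gradients out of the decrease in the objective.

Bregman coordinate methods have been analyzed under random sampling (Gao et al., 2020; Hanzely & Richtárik, 2021). Song and Diakonikolas (2023) keep the cyclic order but add extrapolation. For linear iterations, Swartworth et al. (2023) obtain a dimension-free $1/T$ bound through the numerical range of products of projections. Theorem 4 is a nonlinear counterpart with a different proof.

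Theorem 5 uses the familiar combination of restarts with the error bound of Hoffman (1952). Azizian et al. (2024) study local rates of Bregman methods at boundary solutions under a second-order sufficiency condition, which we do not assume.

Faster rates are available from other algorithms. These include accelerated batch methods (Zhang et al., 2010), accelerated randomized methods (Shalev-Shwartz & Zhang, 2016) and, for matrix games, the method of Karmarkar et al. (2026).

Sun and Ye (2021) showed that cyclic coordinate descent can be slower than its randomized version by a factor of order $n^2$. The example in Sec. 7.2 embeds their matrix in a log-linear model. The example in Sec. 7.1 uses slowly turning feature vectors, an idea found in lower bounds for cyclic projections (Evron et al., 2022). The additional work here is to control the nonlinear EG dynamics far from the optimum.

## 7. Worst-Case Examples

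We now show that the bounds in Table 1 are attained. Throughout, $\theta=\eta a=K/n\le1$.

### 7.1. Max-margin learning

**Theorem 6** *There is an absolute constant $c>0$ such that the following holds for all $n\ge1$, $m\ge2$, $a>0$, $0<\eta\le1/a$ and $T\ge n$. Among instances of D-MM with $n$ examples, at most $m$ labels and $|A|_\infty\le a$, run from the uniform start:*

*(a) some instance has $Q(\alpha^T)-Q^*\ge c\,(n\log m+K^2n)/(\eta T)$;*

*(b) on some instance, every convex combination of $\alpha^0,\dots,\alpha^T$ has error at least $c\,(n\log m+Kn)/(\eta T)$.*

To obtain the term $n\log m$, let all features be zero. In each example give one wrong label the loss $\log m/(\eta T)$, and give the other $m-1$ labels loss zero. For $T$ passes, the weight of that label is at most $m/(2m-1)\le2/3$. Every convex combination of iterates therefore has error at least $n\log m/(3\eta T)$.

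This proves the theorem for $K<200$. It remains to obtain the terms in $K$ when $K\ge200$, since we may then take the worse of the two instances.

Use two labels, and index the examples by $j=0,\dots,n-1$. Let $\omega=2\pi/n$ and $0<\varepsilon^2\le\theta/4000$. Give the wrong label of example $j$ the vector $\boldsymbol\psi=\sqrt{aC}\,v_j$, where

$$v_j=\big(\sqrt{1-\varepsilon^2},\ \varepsilon\cos\omega j,\ \varepsilon\sin\omega j\big)\in\mathbb R^3 .$$

Let $p_j$ be the weight on that label. Put $p_j^*=\frac12+\frac1{20}\sin\omega j$, and let the loss of the label be $a\,v_j\cdot\sum_kp_k^*v_k>0$. Then

$$Q-Q^*=\tfrac a2\|W\|_2^2,\qquad W=\sum_j(p_j-p_j^*)v_j .$$

At the start, $W=W_0=(0,0,-R)$ with $R=\varepsilon n/40$.

An update of example $j$ subtracts $\theta r$ from the logit of $p_j$, where $r=v_j\cdot W$. By the mean value theorem it acts as

$$W\leftarrow W-\sigma\theta r\,v_j, \tag{11}$$

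where $\sigma\in(0,\frac14]$ is a slope of the logistic function. Consecutive vectors $v_j$ are close, so each update leaves little for the next one to do. The following lemma, proved in App. D, makes this precise.

**Lemma 6** *At every update, $|r|\le\bar r:=20\pi\varepsilon R/K$.*

**Proof of Theorem 6:** By (11), one pass lowers $\|W\|_2^2$ by at most $n\theta\bar r^2/2\le2000\,\varepsilon^2R^2/K$. Choose $\varepsilon^2=K/(4000T)$, which is allowed because $T\ge n$. After $T$ passes, $\|W\|_2^2\ge R^2/2$. The error is then at least $aR^2/4$, a constant multiple of $K^2n/(\eta T)$. This proves (a).

Again by (11), one pass moves the third coordinate of $W$ by at most $n\theta\bar r\varepsilon/4=5\pi\varepsilon^2R$. Choose $\varepsilon^2=1/(32T)$, which is allowed because $T\ge n$ and $K\ge200$. That coordinate then stays below $-R/2$ for $T$ passes. Every convex combination of iterates has error at least $aR^2/8$, a constant multiple of $Kn/(\eta T)$. This proves (b). □

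In particular, the batch inequality $\delta_T\le D_0/(\eta T)$ is false for the cyclic algorithm. At $\eta=1/a$ it can fail by a factor of order $n^2$.

The exponent in Theorem 5 is also optimal. Take $n=1$, two labels and $Q=\frac a2p^2$, starting from $p=\frac12$. An update multiplies $1/p-1$ by $e^{\theta p}\le1+2p$, so $1/p$ grows by at most $2$. Hence $\delta_T\ge a/(8(T+1)^2)$.

### 7.2. Log-linear learning

**Theorem 7** *Let $\eta$ satisfy (1) with $\beta=1$. Put $\rho=1-1600\eta/K^2$ if $n$ is even and $K\ge200$, and $\rho=1-\eta$ otherwise. There is an instance of D-LL with $n$ examples, two labels and $|A|_\infty\le a$ such that, for every $T$, some starting point has $0<D_0\le2\delta_0$ and*

$$\delta_T\ge\tfrac12\rho^{2T}\delta_0 .$$

The proof is in App. E. For even $n$ and $\eta\le1/2$, it shows that the exponent in Theorem 2 has the right order. When $a\ge1$, the largest learning rate allowed by (1) needs order $n^2a$ passes per halving in the worst case. The best fixed learning rate is of order $1/(na)$, and needs order $na$ passes.

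## 8. Conclusion

Cyclic online EG has a $1/T$ rate for both log-linear and max-margin models. We determined the worst-case order of its max-margin error, with and without averaging, and the order of its geometric exponent for log-linear models.

Two questions remain open. The best power of $1+K$ in Theorem 4 lies between 2 and 3, and we do not know its value. Lemma 2 also needs the same order in every pass, and we do not know whether Theorem 1 holds when the order changes arbitrarily.

## A. Proof of Theorem 3(b)

From the definitions, $P_{MM}(\mathbf w(\nu)/C)=\frac12|\nu|_A^2-\min_{u\in\Delta^n}\nabla Q(\nu)\cdot u$. Adding $Q^*$ shows that the primal error equals

$$\max_{u\in\Delta^n}\nabla Q(\nu)\cdot(\alpha^*-u)+\tfrac12|\nu-\alpha^*|_A^2 . \tag{12}$$

Let $E'=(n\log|\mathcal Y|+4Kn)/\eta\ge E$. For every $u$, the right side of (9) is at most $\eta E'$. Sum (9) over $t\le T$, splitting $\alpha^t-u=z^t+(\alpha^*-u)$. By (10), the terms in $z^t$ have a nonnegative sum. Also $\sum_tt\nabla Q(\bar\alpha^{0,t})=\frac{T(T+1)}2\nabla Q(\nu)$. So the first term of (12) is at most $2E'/(T+1)$.

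Next, $\nu-\alpha^*=\frac2{T(T+1)}\sum_tZ^t$, and Lemma 3 gives $|Z^t|_A^2\le2tE'$. By Cauchy–Schwarz, $|\sum_tZ^t|_A^2\le T^2(T+1)E'$. So the second term of (12) is also at most $2E'/(T+1)$. The total is at most $4E'/T$. □

## B. Proof of Theorem 4

Fix $s\ge\tau\ge1$, and let $h=\delta_s-\delta_{s+\tau}$. All sums below run over $t=s+1,\dots,s+\tau$. Sum (7) with $u=\alpha^s$. The divergences telescope to a nonpositive number, so (6) gives

$$\eta\sum_t\Big(\delta_t-\delta_s+\tfrac12|\alpha^t-\alpha^s|_A^2\Big)\le K\Big(\sum_t\|d^t\|\Big)^2\le2K\eta\tau h .$$

Since $\delta_s-\delta_t\le h$, we get $\frac1{2\tau}\sum_t|\alpha^t-\alpha^s|_A^2\le(2K+1)h$. Replacing $\alpha^s$ by the mean $\bar\alpha^{s,\tau}$ can only lower this sum of squares. As $Q$ is quadratic,

$$\delta_{s+\tau}\le\frac1\tau\sum_t\delta_t=Q(\bar\alpha^{s,\tau})-Q^*+\frac1{2\tau}\sum_t|\alpha^t-\bar\alpha^{s,\tau}|_A^2\le\frac{6E}\tau+(2K+1)h .$$

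The last step uses Lemma 4 and Theorem 3(a). With $N=2K+2$, this rearranges to

$$\delta_{s+\tau}\le\Big(1-\frac1N\Big)\delta_s+\frac{6E}{N\tau}. \tag{13}$$

We show by induction that $\delta_T\le48NE/T$. For $T\le2N$, this follows from $\delta_T\le\delta_1\le E$, where the last inequality is Lemma 3 with $T=1$.

For $T>2N$, take $\tau=\lfloor T/(2N)\rfloor\ge T/(4N)$ and $s=T-\tau$. Then $s\ge\tau$ and $s\ge(1-\frac1{2N})T$. Since $1-\frac1N\le(1-\frac1{2N})^2$, inequality (13) gives

$$\delta_T\le\Big(1-\frac1{2N}\Big)\frac{48NE}T+\frac{24E}T=\frac{48NE}T .$$

Finally, $48NE\le96(1+K)^3D_0/\eta$. □

## C. Proof of Lemma 5

The error $Q(\alpha)-Q^*$ is the sum of the nonnegative terms $\nabla Q(\alpha^*)\cdot(\alpha-\alpha^*)$ and $\frac12|\alpha-\alpha^*|_A^2$. The set of minimizers is therefore the polytope

$$\mathcal S=\{\alpha\in\Delta^n:\ A(\alpha-\alpha^*)=0,\ \nabla Q(\alpha^*)\cdot(\alpha-\alpha^*)=0\}.$$

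Hoffman's theorem states that the distance to the solution set of a feasible linear system is at most a constant times the norm of the constraint violations. Since $Q$ is bounded on $\Delta^n$, there is thus a $v\in\mathcal S$ with

$$\epsilon:=\|\alpha-v\|_\infty\le c\sqrt{Q(\alpha)-Q^*},$$

where $c$ depends only on the instance.

The divergence $D[v\|\alpha]$ may still be large, so we modify $v$. Let $v^1,\dots,v^M$ be the vertices of $\mathcal S$, and let $\sigma$ be the smallest positive coordinate of any of them. Write $v=\sum_k\mu_kv^k$ as a convex combination, and define

$$\mu_k'=\max\{\mu_k-\epsilon/\sigma,0\},\qquad u'=\sum_k\mu'_kv^k .$$

If $u'_{i,y}>0$, then some $k$ has $\mu'_k>0$ and $v^k_{i,y}\ge\sigma$. In that case $u'_{i,y}\le v_{i,y}-\epsilon\le\alpha_{i,y}$. So $u'\le\alpha$ in every coordinate.

Choose $c_1$ small enough that $M\epsilon/\sigma\le\frac12$. Then $\mu=\sum_k\mu'_k\ge1-M\epsilon/\sigma\ge\frac12$, and $u=u'/\mu$ lies in $\mathcal S$. It satisfies $D[u\|\alpha]\le n\log(1/\mu)\le2nM\epsilon/\sigma$. □

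## D. Proof of Lemma 6

Let $\ell_j$ be the logit of $p_j$, and let $s_j=p_j-\frac12=\frac12\tanh(\ell_j/2)$. By (11), $\|W\|_2\le R$ at all times. Note that

$$\theta\bar r=10\varepsilon\omega R=\pi\varepsilon^2/2<1 .$$

We show by induction that every pass begins with $\max_j|\ell_j|\le1$ and $|v_0\cdot W|\le\bar r$. At the start both quantities are zero.

*The residuals.* Consider an update with $|r|\le\bar r$ in such a pass. The logit moves by less than $1$, so it stays in $[-2,2]$, where the logistic slope is at least $\frac1{10}$. If $W'$ is the new value of $W$, the next residual is

$$v_{j+1}\cdot W'=(1-\sigma\theta)r+(v_{j+1}-v_j)\cdot W',$$

with $v_n=v_0$. Its magnitude is at most $(1-\theta/10)\bar r+\varepsilon\omega R=\bar r$. So the bound on $r$ holds throughout the pass and at the start of the next one. The pass ends with all $|\ell_j|\le2$.

*The logits.* It remains to improve this last bound from 2 to 1. Let $S$ be the sum of the values of $W$ at the starts of all completed passes. Summing the updates of example $j$ gives

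$$\ell_j=-\theta\,v_j\cdot\Big(S+\sum_{k<j}s_kv_k\Big),\qquad0\le j<n .$$

For $j=n$, the right side equals $\ell_0-\theta\,v_0\cdot(W-W_0)$, which is within $\theta\bar r=\pi\varepsilon^2/2$ of $\ell_0$. Subtract consecutive equations, using $|(v_{j+1}-v_j)\cdot v_k|\le\varepsilon^2\omega$ and $|s_k|\le\frac12$. With indices modulo $n$, we obtain

$$\ell_{j+1}=\ell_j-\theta s_j+f_j+e_j, \tag{14}$$

where $f_j=-\theta(v_{j+1}-v_j)\cdot S$ and $|e_j|\le\pi\theta\varepsilon^2+\pi\varepsilon^2/2\le5\varepsilon^2$.

For a sequence $g$, define the seminorm $\operatorname{amp}(g)=\frac2n\big|\sum_jg_je^{\mathrm i\omega j}\big|$, which is at most $2\max_j|g_j|$. The sequence $f$ is a linear combination of $\cos\omega j$ and $\sin\omega j$, so $\max_j|f_j|\le\operatorname{amp}(f)$. The other sequences in (14) satisfy

$$\operatorname{amp}\big((\ell_{j+1}-\ell_j)_j\big)\le\omega\operatorname{amp}(\ell)\le4\omega,\qquad\operatorname{amp}(s)\le\frac{2\|W-W_0\|_2}{n\varepsilon}\le\frac1{10},\qquad\operatorname{amp}(e)\le10\varepsilon^2 .$$

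Hence $\max_j|f_j|\le4\omega+\theta/10+10\varepsilon^2$.

Let $L=\max_j|\ell_j|$. The map $\ell\mapsto\ell-\frac\theta2\tanh(\ell/2)$ is odd and increasing. So (14) gives

$$L\le L-\tfrac\theta2\tanh(L/2)+4\omega+\theta/10+15\varepsilon^2 .$$

Dividing by $\theta$, and using $K\ge200$ and $\varepsilon^2\le\theta/4000$,

$$\tfrac12\tanh(L/2)\le\frac{8\pi}K+\frac1{10}+\frac{15}{4000}<0.23<\tfrac12\tanh\tfrac12 .$$

Thus $L<1$, which completes the induction. □

## E. Proof of Theorem 7

Let $J$ be the Jacobian of one pass at the optimum. Use the norm defined by the Hessian of $Q$ there, which is positive definite on the directions within $\Delta^n$. As $\alpha^0\to\alpha^*$, the upper limit of $\delta_T/\delta_0$ is the squared operator norm of the $T$-th power of $J$. This is at least the $2T$-th power of the spectral radius of $J$.

In the same limit, $D_0/D[\alpha^0\|\alpha^*]\to1$, while $D[\alpha^0\|\alpha^*]\le\delta_0$. So it suffices to find an instance where $J$ has spectral radius at least $\rho$.

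With all features zero, $J=(1-\eta)I$. This handles the case $\rho=1-\eta$.

Now let $n$ be even and $K\ge200$. Give the wrong label of example $j$ the scalar feature $\psi=(-1)^j\sqrt{aC}$, for $j=0,\dots,n-1$. Let $p_j$ be its weight and $s_j=(-1)^j(p_j-\frac12)$. The quadratic part of $Q$ is $\frac a2(\sum_js_j)^2$, so the optimum is $s=0$. To first order, the update of example $j$ is

$$s_j\leftarrow(1-\eta)s_j-\frac\theta4\sum_ks_k .$$

Suppose that $\zeta\ne1$ satisfies $\zeta^n=1-\eta-\frac\theta4(1+\zeta+\dots+\zeta^{n-1})$. Starting from $(1,\zeta,\dots,\zeta^{n-1})$, the successive updates replace $\zeta^j$ by $\zeta^{n+j}$. So $\zeta^n$ is an eigenvalue of $J$. The condition on $\zeta$ holds whenever

$$\zeta^n-1+\eta g(\zeta)=0,\qquad g(\zeta)=\frac{\zeta-1}{\zeta-1+\theta/4}. \tag{15}$$

On the disc $|\zeta-e^{2\pi\mathrm i/n}|\le1/n$ we have $0<|\zeta-1|\le8/n$. So $g$ is analytic there, and

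$$|g|\le\frac{32}{K-32}\le\frac{40}K\le\frac15 .$$

On the boundary of the disc, $\zeta^n=(1+u/n)^n$ with $|u|=1$. Hence $|\zeta^n-1|\ge1-\sum_{k\ge2}1/k!=3-e>\frac15$. By Rouché's theorem, (15) has a root $\zeta$ in the disc.

If $|\zeta|\ge1$, the spectral radius is at least $1$ and we are done. Otherwise $\operatorname{Re}(\zeta-1)<0$, and

$$\operatorname{Re}g(\zeta)=\frac{|\zeta-1|^2+\frac\theta4\operatorname{Re}(\zeta-1)}{|\zeta-1+\theta/4|^2}\le|g(\zeta)|^2\le\frac{1600}{K^2}.$$

Therefore $|\zeta^n|\ge\operatorname{Re}\zeta^n\ge1-1600\eta/K^2$. □
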